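# RESAMPLING FROM A CONSTRAINED FIT: BIAS, SIZE, AND VALID INFERENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common test of constraints on a regression function measures how far the estimate must move to satisfy them, and takes critical values from resamples of the constrained fit. We study this test in a Gaussian model with known covariance, any quadratic distance and any closed convex constraint set, when the spread of the statistic diverges. The test is asymptotically valid whenever the squared bias of the constrained fit is negligible relative to that spread. If the constraint set is a cone with vertex at the truth, or suitably close to one, this condition is also necessary, and a true null is rejected with probability tending to one exactly when the ratio diverges. We then give a different bootstrap test that is asymptotically valid uniformly over all convex sets and all null points. Under regularity conditions, the results on size extend to constraint weighted series regression with non-Gaussian errors and $O(n^{1/4})$ terms. For bin means and a constant regression function, the usual test of monotonicity in all regressors is asymptotically exact with at most three regressors, over-rejects with four, and rejects with probability tending to one with five or more.

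*JEL Classification:* C12, C14, C15.

*Key words and phrases.* Bootstrap, Convex constraints, Monotonicity, Projection, Testing.

## 1. Introduction and Overview

Theory often requires a regression function to be bounded, monotone or concave, and practitioners would like one test that handles any combination of such requirements. Racine, Parmeter & Du (2009), building on Hall & Huang (2001), impose general constraints by reweighting the responses as little as possible. Following Hall, Huang, Gifford & Gijbels (2001), they reject when the weights move further than they do in samples drawn from the constrained fit. Their evidence on size comes from simulations with equality constraints. The published version, Du, Parmeter & Racine (2013), adds some theory for the bootstrap. We know of no result, however, that says which systems of many inequalities this recipe can test correctly.

The closest work falls into three groups.

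(i) *Bootstrap failure in fixed dimension.* Andrews (2000) shows that the bootstrap is inconsistent at a boundary. Drton & Williams (2011) show that bootstrap likelihood ratio tests of convex cones are anticonservative, and compute the size in two-dimensional examples. Tuvaandorj (2026) characterizes failure by the variation of the limit law over the local null fit. These results do not say whether the error vanishes or grows with the dimension.

(ii) *Tests with other critical values.* Fang & Seo (2021) treat convex cones and Chernozhukov, Newey & Santos (2023) treat general restrictions. Both use tuning sequences that must obey rate conditions. Al Mohamad, van Zwet, Cator & Goeman (2020) and Cox & Shi (2023) obtain tests free of tuning for polyhedra, with distance measured in the inverse covariance metric.

(iii) *Gaussian projections in high dimension.* Goldstein, Nourdin & Peccati (2017) and Han, Sen & Shen (2022) prove normal approximations for projection statistics, and Kabluchko (2026) studies convex cones through Wiener chaos.

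We show that the bootstrap test is governed by the squared bias of the constrained fit divided by the spread of the statistic. In a Gaussian model with diverging spread, a vanishing ratio guarantees validity at every point of every convex set. When constraints that are slack in the population contribute little to the fit, a vanishing ratio is also necessary. At the vertex of a polyhedral cone in white noise, the criterion is that *the variance of the number of independent binding constraints be small relative to the square root of its mean*. We also construct a test that is asymptotically valid for every convex set and every quadratic distance, whatever the ratio.

Two limits should be noted. Necessity cannot hold at every point of every convex set, as an example below shows. Also, our general transfer to the residual bootstrap covers series smoothers. For kernel smoothers, which smooth the fit again in each resample, we prove a version of the criterion in white noise. We then show that the test of Racine et al. (2009) fails for a nonnegativity constraint with Gaussian errors.

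Section 2 states the general theory and the new test. Section 3 applies them to constraint weighted regression, and Section 4 concludes. Appendix A contains the proofs.

## 2. The Bootstrap Test and its Theoretical Properties

**2.1. The Test.** Let $\mathbb R^J$ carry an inner product $\langle\cdot,\cdot\rangle$ with norm $|\cdot|$. Covariance operators and their eigenvalues refer to this inner product. The vector $Y$ stands for an unconstrained estimate, and the null hypothesis is $\mu\in K$.

**Assumption 2.1.**

*(i) $Y=\mu+Z$ with $Z\sim N(0,\Sigma)$, where $\Sigma$ is known and has eigenvalues in $(0,1]$.*

*(ii) $K$ is nonempty, closed and convex.*

*(iii) The level $\alpha\in(0,1/5]$ is fixed, and $z_\alpha=\Phi^{-1}(1-\alpha)$.*

The upper bound on the eigenvalues only fixes the units. In limit statements $J$, the inner product, $\Sigma$, $K$ and $\mu$ may all depend on $n$ in any way.

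Let $\Pi$ be the projection onto $K$, and put $u(y)=y-\Pi y$ and $T(y)=|u(y)|^2$. Let $Z^*$ be an independent copy of $Z$, and let $P^*$ and $E^*$ integrate over $Z^*$ alone. The bootstrap $P$ value and the rejection probability are
$$\hat P=P^*\{T(\Pi Y+Z^*)\ge T(Y)\},\qquad \mathcal R=P(\hat P\le\alpha).\tag{1}$$
Thus we work throughout with infinitely many bootstrap replications.

The bias of the constrained fit, its squared length, and the mean error of the bootstrap statistic are
$$m=E\,\Pi Y-\mu,\qquad b=|m|^2,\qquad \Delta=E\,T(Y)-E\,T(\Pi Y+Z^*).$$
Let $\tau$ and $s$ be the standard deviation and the interquartile range of $T(Y)$. Finally, define the *slack*
$$\gamma=E\langle u(Y+Z^*),\ \Pi(Y+Z^*)-\Pi\mu\rangle\ \ge 0.\tag{2}$$

For linear inequalities and $\mu\in K$, $\gamma$ is the expected sum of the Lagrange multipliers, each multiplied by the amount by which its constraint is slack at $\mu$. It is zero when $K-\mu$ is a cone. This covers a constant function under monotonicity and a linear function under concavity. For the orthant with $\Sigma=I$, a coordinate with $\mu_j=0$ adds $1/(2\pi)$ to $b$ and nothing to $\gamma$, while any other coordinate adds $O(e^{-\mu_j^2/4})$ to $\gamma$.

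**2.2. Theoretical Properties.** Theorem 2.1 says that small bias is always sufficient for validity. Theorem 2.2 says that it is necessary when the slack is small.

**Theorem 2.1.** *Under Assumption 2.1, if $\mu\in K$ and $s>0$, then*
$$\mathcal R\le\alpha+26\Big(\frac{1+b}{s}\Big)^{1/3}.$$

**Theorem 2.2.** *Let Assumption 2.1 hold and let $\mu\in K$.*

*(i) For an absolute constant $C$, $\ b/5-C\gamma\le\Delta\le 2b$.*

*(ii) If $\tau\to\infty$ and $\gamma=o(b+\tau)$, then*
$$\mathcal R=\Phi(\Delta/\tau-z_\alpha)+o(1).$$
*In particular, $\limsup\mathcal R\le\alpha$ if and only if $b/\tau\to0$, and then $\mathcal R\to\alpha$. Moreover, $\mathcal R\to1$ if and only if $b/\tau\to\infty$.*

The two measures of spread give the same criterion in (ii). Chebyshev's inequality gives $s\le4\tau$, and the proof shows that $T(Y)$ is asymptotically normal when $b/\tau$ is bounded. Linear equality constraints have $b=0$, so they give no warning of the failure.

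The slack condition cannot be dropped. Let $\Sigma=I$, let $K$ be a ball of radius $\sqrt J$, and let $\mu$ lie on its boundary. Rotational symmetry gives $\mathcal R=\alpha$, although $b\asymp J$ and $\tau\asymp\sqrt J$.

**Corollary 2.1.** *Under Assumption 2.1, let $\Sigma=I$ and let $K-\mu$ be a polyhedral cone. Let $V$ be the rank of the constraints that bind at $\Pi Y$, and suppose $EV\to\infty$. Then $\mathcal R\to\alpha$ if and only if $\operatorname{Var}(V)/\sqrt{EV}\to0$, and $\mathcal R\to1$ if and only if this ratio tends to infinity.*

With a kernel smoother, $\Pi Y$ represents the adjusted responses, and resamples are centred at their smooth $S\Pi Y$. The next result covers this case. We read $0/0$ as $0$.

**Theorem 2.3.** *Under Assumption 2.1, let $\Sigma=I$, let $K$ be a cone and let $\mu=0$. Let $S$ be linear, with $SK\subset K$ and $\|S\|\le L$ for a fixed $L\ge1$. Define $\mathcal R_S$ and $\Delta_S$ by centring the resamples at $S\Pi Y$, and put $\beta=\langle m,Sm\rangle$. Then*
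$$\frac{\beta^2}{8L^2b}\le\Delta_S\le2\beta .$$
*Suppose $\tau\to\infty$. Then $\mathcal R_S\to\alpha$ if $b/\tau\to0$, and $\mathcal R_S\to1$ if $\beta^2/(b\tau)\to\infty$. If $\beta\ge cb$ for a fixed $c>0$, both equivalences in Theorem 2.2(ii) hold for $\mathcal R_S$.*

**2.3. Inference.** To avoid the bias, we add the bootstrap noise to the data, impose the constraints, and evaluate the result on the data with the same noise subtracted. Put $u^*=u(Y+Z^*)$ and
$$\Lambda=E^*\langle u^*,\ Y-Z^*-\Pi(Y+Z^*)\rangle,$$
$$\omega^2=E^*\big[\langle E^*u^*,Z^*\rangle^2\big]+E^*\big[\langle u_1^*,Z_2^*\rangle\langle u_2^*,Z_1^*\rangle\big],$$
where the subscripts denote two independent bootstrap draws. The proof of Theorem 2.4 shows that $\omega^2\ge0$. Take any positive sequence $a_n\to\infty$, however slow, and reject when
$$\Lambda>z_\alpha\sqrt{\omega^2+a_n}.\tag{3}$$

As with (1), each resample requires one projection. The independent pair $Y\pm Z^*$ is the device used in the coupled bootstrap of Oliveira, Lei & Tibshirani (2024) and in the data fission of Leiner, Duan, Wasserman & Ramdas (2025). What is needed here is the distribution of the average over all such splits.

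**Theorem 2.4.** *Let Assumption 2.1 hold and put $\bar\omega^2=E\omega^2$.*

*(i) Test (3) rejects with probability at most $\alpha+o(1)$, uniformly over $J$, the inner product, $\Sigma$, $K$ and $\mu\in K$.*

*(ii) If $\mu\in K$, $a_n=o(\bar\omega^2)$ and $\gamma=o(\bar\omega)$, the rejection probability tends to $\alpha$. When $K-\mu$ is a cone, $\gamma=0$ and $\bar\omega^2\ge\lambda_{\min}(\Sigma)\,E\,T(Y)$.*

*(iii) If $T(\mu)/\big(\gamma+\sqrt{\operatorname{tr}\Sigma+a_n}\big)\to\infty$, the rejection probability tends to one. For every $\mu$, $\gamma\le\operatorname{tr}\Sigma/2$.*

No part of this theorem restricts the bias.

## 3. Applications to Constraint Weighted Regression

Let $y_i=g(X_i)+\varepsilon_i$, $i=1,\dots,n$, with fixed design points $X_i\in\mathbb R^r$. The constraint weighted estimator applies a linear smoother to the responses $np_iy_i$. The weights $\hat p$ minimize $D(p)=\sum_i(p_i-1/n)^2$ subject to the constraints and to $\sum_ip_i=1$, and they may be negative.

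The *residual bootstrap test* of Racine et al. (2009) adds independent draws from the residuals, which we centre, to the constrained fit. It recomputes $D(\hat p)$ on these data and forms a $P$ value as in (1).

**3.1. Series Smoothers.** Let $\psi_i\in\mathbb R^J$ be the basis evaluated at $X_i$, normalized so that $\sum_i\psi_i\psi_i'=I$. The fitted coefficients are $\theta(p)=\sum_inp_iy_i\psi_i$, and the constraints read $\theta(p)\in K$ for a closed convex set $K$. Put
$$\theta=\sum_ig(X_i)\psi_i,\qquad \Omega=\sum_i\{g(X_i)^2+\sigma^2\}\psi_i\psi_i'-\theta\theta'/n .$$
The null hypothesis $\theta\in K$ says that the least squares approximation to $g$ satisfies the constraints. The function $g$ may depend on $n$.

**Assumption 3.1.**

*(i) The $\varepsilon_i$ are independent draws from a fixed law with mean zero and variance $\sigma^2>0$ that satisfies a Poincaré inequality, as every log-concave law does. Also $\max_i|g(X_i)|=O(1)$.*

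*(ii) $\max_i\psi_i'\psi_i=O(J/n)$ and $J^4=O(n)$.*

*(iii) $\max_i|g(X_i)-\psi_i'\theta|=O(1/J)$.*

We compute $b,s,\tau,\gamma,\Delta$ and $\bar\omega$ in the Gaussian model with mean $\theta$, covariance matrix $\sigma^2I$ and inner product $\langle v,w\rangle=v'\Omega^{-1}w$. Since $\Omega\ge\sigma^2I$, Assumption 2.1(i) holds.

**Theorem 3.1.** *Let Assumption 3.1 hold, with $\theta\in K$ and $\alpha\in(0,1/5]$.*

*(i) If $(1+b)/s\to0$, the residual bootstrap test rejects with probability at most $\alpha+o(1)$.*

*(ii) Theorem 2.2(ii) holds for the residual bootstrap test.*

*(iii) Compute test (3) from $\tilde\theta=\sum_iy_i\psi_i$, using $\hat\Omega=\sum_iy_i^2\psi_i\psi_i'-\tilde\theta\tilde\theta'/n$ for $\Omega$ and any $\hat\sigma=\sigma+O_p(1/J)$ for $\sigma$. It rejects with probability at most $\alpha+o(1)$. This probability tends to $\alpha$ under the conditions of Theorem 2.4(ii).*

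The residual standard deviation is an admissible $\hat\sigma$. Given an admissible $\hat\sigma$, part (iii) uses neither Assumption 3.1(iii) nor the form of the smoother. It therefore also covers a kernel smoother whose constraints can be written as $\theta(p)\in K$ for some $\psi_i$ satisfying Assumption 3.1(ii).

**3.2. Monotonicity and the Number of Regressors.** Divide $[0,1]^r$ into $J=M^r$ congruent cubes holding equally many design points, and smooth by taking bin means. The constraint is that the fit be nondecreasing in each of the first $k$ regressors.

**Corollary 3.1.** *Let $g$ be constant, let Assumption 3.1(i) hold, and let $\alpha\in(0,1/5]$. Fix $1\le k\le r$, and let $M\to\infty$ with $J^4=O(n)$. Then the rejection probability of the residual bootstrap test behaves as in Table 1. In every case that of test (3) tends to $\alpha$, provided $a_n=o(J)$.*

TABLE 1. Limiting probability of rejecting a true null.

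| | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r\ge5$ |
|---|---|---|---|---|---|
| $k=1$ | $\alpha$ | $1$ | $1$ | $1$ | $1$ |
| $k=2$ | | $\alpha$ | $\alpha$ | $1$ | $1$ |
| $k\ge3$ | | | $\alpha$ | $\liminf>\alpha$ | $1$ |

**3.3. A Kernel Smoother.** Let the design be a regular grid in $[0,1]^r$. Use the Nadaraya–Watson estimator with bandwidth $h$ and a kernel $W$ satisfying $c\,1\{\|t\|_\infty\le c\}\le W(t)\le1\{\|t\|_\infty\le1\}$ for some $c>0$. Constrain the fit to be nonnegative at the design points.

**Theorem 3.2.** *Suppose $g\equiv0$, the errors are independent $N(0,\sigma^2)$, and $n^\eta\le h^{-r}\le n^{1/2-\eta}$ for some $\eta>0$. Then the $P$ value of the residual bootstrap test tends to zero in probability.*

The usual bandwidth $h\asymp n^{-1/(r+4)}$ is covered for $r\le3$.

## 4. Concluding Remarks

A constrained fit satisfies the null hypothesis, but at the vertex of a cone its bias points into the cone. Resamples then violate the constraints less than the data do. We have shown that the resulting error in the statistic has the order of the squared bias, with absolute constants. Whether this error matters can turn on a single additional regressor. Test (3) remains valid in either case.

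Three questions remain open. The first is to describe test (1) when the slack is at least comparable to a non-negligible squared bias. The second is to find the limit in Table 1 when $r=4$ and $k\ge3$. The third is the finite-sample performance of test (3), which we have not examined.

## Appendix A. Proofs

Lemma A.1 shows that bias and slack control the nonlinear part of a projection. Lemmas A.2 and A.3 deduce that the bootstrap shifts the statistic by a nearly constant amount, and they bound the shift. Lemma A.4 is the central limit theorem behind test (3). Lemma A.5 couples the regression model to the Gaussian one. For cones in white noise, compare Goldstein et al. (2017) and Kabluchko (2026). We claim no novelty for that case of Lemma A.1, or for the comparison of $b$ with $\operatorname{Var}(V)$.

The positive constants $c$ and $C$ may change from line to line. We use the following standard facts. The maps $\Pi$ and $u$ are 1-Lipschitz, and $T$ is convex with gradient $2u$. Almost everywhere, $\nabla\Pi$ is self-adjoint with eigenvalues in $[0,1]$. For all $y$, $v$ and all $x\in K$,
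$$\langle u(y),x-\Pi y\rangle\le0,\tag{A1}$$
$$|u(y+v)-u(y)|^2\le T(y+v)-T(y)-2\langle u(y),v\rangle\le|v|^2.\tag{A2}$$
Since $\|\Sigma\|\le1$, the Gaussian Poincaré inequality gives $\operatorname{Var}f(Z)\le E|\nabla f(Z)|^2$.

When $\mu\in K$ we may translate so that $\mu=0$, and we do so in Lemmas A.1–A.3. The Hermite expansion is then
$$\Pi Z=m+AZ+Q(Z),\qquad u(Z)=-m+(I-A)Z-Q(Z),$$
where $A=E\nabla\Pi(Z)$ and $Q$ collects the terms of degree at least two. Let $q_k$ be the mean squared norm of the term of degree $k\ge2$. Put $q=\sum_kq_k$ and $\nu=\operatorname{tr}\{A(I-A)\Sigma\}$. Orthogonality gives
$$E\,T(Z)=b+E|(I-A)Z|^2+q.\tag{A3}$$
If $Z_\rho=\rho Z+\sqrt{1-\rho^2}\,Z^*$, then conditioning a function of $Z_\rho$ on $Z$ multiplies its term of degree $k$ by $\rho^k$. We write $\lambda=\sqrt2$.

**Lemma A.1.** *Let $\zeta(Z)=\Pi(\lambda Z)-\lambda\Pi Z$. Then*
$$E|\zeta(Z)|^2\le\gamma,\qquad E\langle u(Z),\zeta(Z)\rangle\ge-\gamma,\qquad \sum_k(k-1)q_k\le b+\gamma,\qquad\nu\le2(b+\gamma).$$

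*Proof of Lemma A.1.* Put $x=\Pi Z$ and $y=\Pi(\lambda Z)/\lambda$, so that $\zeta=\lambda(y-x)$ and $\gamma=2E\langle Z-y,y\rangle$. Put $\gamma_1=E\langle Z-x,x\rangle\ge0$. Applying (A1) at $\lambda Z$ and at $Z$ gives
$$\langle Z-y,x-y\rangle\le(\lambda-1)\langle Z-y,y\rangle,\qquad \langle Z-x,y-x\rangle\le-(1-\lambda^{-1})\langle Z-x,x\rangle .$$
The two left sides sum to $|x-y|^2$. Hence
$$E|x-y|^2+(1-\lambda^{-1})\gamma_1\le(\lambda-1)\gamma/2,$$
which gives $E|\zeta|^2\le\gamma$ and $\gamma_1\le\gamma$. Since that sum is nonnegative, we also have $\langle Z-x,y-x\rangle\ge-(\lambda-1)\langle Z-y,y\rangle$. This gives the second claim.

Next, (A1) yields
$$0\le E\langle u(Z),\Pi Z-\Pi Z_\rho\rangle=(1-\rho)\nu-\sum_k(1-\rho^k)q_k .$$
Divide by $1-\rho$ and let $\rho\uparrow1$ to obtain $\sum_kkq_k\le\nu$. Expanding $\gamma_1=E\langle u(Z),\Pi Z\rangle$ gives $\nu=b+\gamma_1+q$. Therefore $q\le\sum_k(k-1)q_k\le b+\gamma_1$, and the last two claims follow. □

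**Lemma A.2.** *Let $U=T(Z^*)-T(\Pi Z+Z^*)$, so that $EU=\Delta$. Then*
$$(3\sqrt2-4)b-4\gamma-\sqrt{8\gamma(b+\gamma)}\le\Delta\le2b,\qquad \operatorname{Var}U\le C(b+\gamma).$$

*Proof of Lemma A.2.* Put $Z'=(Z+Z^*)/\lambda$ and $\Xi=\lambda u(Z')-u(Z)$. The point $\Pi(Z+Z^*)$ lies in $K$, so
$$T(\Pi Z+Z^*)\le|u(Z+Z^*)-u(Z)|^2=|\Xi-\zeta(Z')|^2.\tag{A4}$$
The correlation between $Z$ and $Z'$ is $1/\lambda$. Hence the term of degree $k$ in $\Xi$ has $3-2\lambda^{1-k}$ times the mean squared norm of the corresponding term in $u(Z)$. This factor equals one for $k=1$, so the linear terms cancel in the difference
$$E\,T(Z)-E|\Xi|^2=(2\lambda-2)b-2\sum_{k\ge2}(1-\lambda^{1-k})q_k .$$
Now $2(1-\lambda^{1-k})\le(2-\lambda)(k-1)$. By Lemma A.1 the difference is at least $(3\lambda-4)b-\gamma$.

The function $E(\Xi\mid Z')-u(Z')/\lambda$ is obtained from $u(Z')$ by multiplying the term of degree $k$ by $\lambda^{-1}-\lambda^{-k}$. It has no linear term, and its mean squared norm is at most $b+q\le2(b+\gamma)$. Lemma A.1 and the Cauchy–Schwarz inequality give
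$$E\langle\Xi,\zeta(Z')\rangle\ge-\gamma-\sqrt{2\gamma(b+\gamma)} .$$
Expanding (A4) now proves the lower bound on $\Delta$.

Put $w=u(\Pi Z+Z^*)-u(Z^*)$. Independence gives $E\langle u(Z^*),\Pi Z\rangle=-b$, so (A2) yields
$$E|w|^2\le2b-\Delta.\tag{A5}$$
This proves $\Delta\le2b$. Together with the lower bound it gives $E|w|^2\le C(b+\gamma)$.

The gradients of $U$ in $Z^*$ and $Z$ are $-2w$ and $-2\nabla\Pi(Z)\{u(Z^*)+w\}$. By independence and $(\nabla\Pi)^2\le\nabla\Pi$,
$$E|\nabla\Pi(Z)u(Z^*)|^2\le E\langle Au(Z),u(Z)\rangle\le b+q+\operatorname{tr}\{A(I-A)^2\Sigma\}\le b+q+\nu .$$
Lemma A.1 and the Poincaré inequality complete the proof. □

**Lemma A.3.** *In the setting of Theorem 2.3, $U_S=T(Z^*)-T(S\Pi Z+Z^*)$ satisfies $\beta^2/(8L^2b)\le EU_S\le2\beta$ and $\operatorname{Var}U_S\le CL^3b$.*

*Proof of Lemma A.3.* We use orthonormal coordinates. Since $K$ is a cone, $\gamma=0$ and $q\le b$. For $x\in K$ we also have $\langle u(y),x\rangle\le0$ and $T(y+x)\le T(y)$. In particular $\beta=-E\langle u(Z^*),S\Pi Z\rangle\ge0$, and multiplying $S$ by a number in $[0,1]$ cannot increase $U_S$. For the lower bound we may therefore take $L=1$ and $b>0$.

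Let $B=(I-A)SA$. Choose an orthogonal matrix $O$ for which $\operatorname{tr}(O'B)$ equals the nuclear norm $\|B\|_1$. Taking expectations in $\langle u(OZ),S\Pi Z\rangle\le0$ gives $\|B\|_1\le\beta+q\le2b$. Since $\|B\|\le1$, also $\|B\|_F^2\le2b$.

Let $Z''$ be a further independent standard normal vector. For $t\in[0,1]$ put
$$\tilde Z=SAZ+(I-SA^2S')^{1/2}Z'',\qquad a=\sqrt{1+t^2},\qquad Z^t=(Z^*+t\tilde Z)/a .$$
Both $\tilde Z$ and $Z^t$ are standard normal, and $x=aE(\Pi Z^t\mid Z,Z^*)$ lies in $K$. With $\bar Q=E\{Q(Z^t)\mid Z,Z^*\}$,
$$tS\Pi Z+Z^*-x=(tSm-am)+(I-A)Z^*+tBZ+\{tSQ(Z)-a\bar Q\}.$$
The four terms are orthogonal in mean square. The first has squared norm at most $b-2t\beta+2t^2b$, and the third contributes at most $2t^2b$. Conditioning on $(Z,Z'')$ shows that $|E\langle SQ(Z),\bar Q\rangle|\le(t/a)^2q$, so the fourth contributes at most $q+4t^2b$. By (A3),
$$E\,T(tS\Pi Z+Z^*)\le E\,T(Z)-2t\beta+8t^2b .$$
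The choice $t=\beta/(8b)$ proves the lower bound.

For general $L$, put $w=u(S\Pi Z+Z^*)-u(Z^*)$. As in (A5), $E|w|^2\le2\beta-EU_S\le2Lb$, which gives the upper bound. Also
$$E|\nabla\Pi(Z)S'u(Z^*)|^2\le L^2(b+q)+L\|B\|_1\le4L^2b .$$
The variance bound follows as in Lemma A.2. □

**Lemma A.4.** *Let $\xi$ and $\xi^*$ be independent standard normal vectors, and let $w_0$ be a 1-Lipschitz gradient of a convex function. Put*
$$w=E^*w_0(\xi+\xi^*),\qquad H=E^*\{w_0(\xi+\xi^*)\xi^{*\prime}\},\qquad\delta=\xi'w-\operatorname{tr}H,\qquad\omega^2=|w|^2+\|H\|_F^2,$$
*and $\bar\omega^2=E\omega^2$. Then $E\delta^2=\bar\omega^2$. Along any sequence with $\bar\omega\to\infty$, we have $\omega/\bar\omega\to1$ in probability and $\delta/\bar\omega\Rightarrow N(0,1)$.*

*Proof of Lemma A.4.* Gaussian integration by parts gives $H=\nabla w$, which is symmetric with eigenvalues in $[0,1]$. The first claim is the second-order Stein identity $E(\xi'w-\operatorname{div}w)^2=E|w|^2+E\operatorname{tr}\{(\nabla w)^2\}$, valid for Lipschitz $w$ (Bellec & Zhang (2021)).

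The pair $(w,H)$ lists the Hermite coefficients of degrees zero and one of $w_0(\xi+\cdot)$. By Bessel's inequality, $\omega$ is a 1-Lipschitz function of $\xi$. When $\bar\omega\to\infty$, Gaussian concentration therefore gives $\omega/\bar\omega\to1$ in probability, and $E\exp(C\omega^2/\bar\omega^2)=O(1)$ for each fixed $C$.

We next use a change of variables of the kind studied by Ramer (1974). Fix $t\in\mathbb R$ and put $\epsilon=t/\bar\omega$. For large $n$, the map $\xi\mapsto\xi-\epsilon w(\xi)$ is a diffeomorphism, because $\epsilon w$ is a smooth contraction. Hence
$$M_t=\exp(\epsilon\xi'w-\epsilon^2|w|^2/2)\det(I-\epsilon H)$$
has mean one. Expanding the logarithm of the determinant gives
$$\log M_t=\epsilon\delta-\tfrac12\epsilon^2\omega^2\{1+O(|\epsilon|)\}.$$
Thus $M_t^2\le M_{4t}^{1/2}\exp(Ct^2\omega^2/\bar\omega^2)$. By the Cauchy–Schwarz inequality $EM_t^2=O(1)$, so $M_t$ is uniformly integrable. The sequence $\delta/\bar\omega$ is tight, and any subsequential limit $X$ satisfies $E\exp(tX-t^2/2)=1$ for every $t$. Hence $X$ is standard normal. □

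**Lemma A.5.** *Under the conditions of Theorem 3.1, the regression model and the Gaussian model can be coupled, with $Z^*$ independent of $Z$ and the data, so that*
$$n^2D(\hat p)=T(Y)+O_p(1),\qquad n^2D(\hat p^*)=T(\Pi Y+Z^*)+O_p(1),$$
*where $\hat p^*$ is computed from a resample. The feasible versions of $\Lambda$ and $\omega$ also differ from their Gaussian counterparts by $O_p(1)$.*

*Proof of Lemma A.5.* The eigenvalues of $\Omega$ are bounded above and away from zero, so we may use Euclidean norms in all bounds. Minimizing $D(p)$ for a given value of $\theta(p)$ shows that, when $\hat\Omega$ is invertible,
$$n^2D(\hat p)=\min_{\vartheta\in K}(\vartheta-\tilde\theta)'\hat\Omega^{-1}(\vartheta-\tilde\theta).$$
The Poincaré inequality implies that the errors have all moments. Also $\sum_i|\psi_i|^4=O(J^2/n)=O(J^{-2})$, $|\tilde\theta-\theta|=O_p(\sqrt J)$ and $|\theta|=O(\sqrt n)$. A variance calculation in the Frobenius norm gives $\|\hat\Omega-\Omega\|=O_p(J/\sqrt n)=O_p(1/J)$. Let $\hat\Pi$ be the projection in the estimated metric. Adding the two versions of (A1) gives, with probability tending to one and for all $y$,
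$$|\hat\Pi y-\Pi y|\le C\|\hat\Omega-\Omega\|\,|y-\theta|.\tag{A6}$$

A centred law with a Poincaré inequality has a square integrable Stein kernel, that is, a function $\kappa$ with $E\varepsilon f(\varepsilon)=E\kappa(\varepsilon)f'(\varepsilon)$ for smooth $f$ (Courtade, Fathi & Pananjady (2019)). The conditional mean of $\sum_i\kappa(\varepsilon_i)\psi_i\psi_i'$ given $\sum_i\varepsilon_i\psi_i$ is then a Stein kernel for that sum. For an isotropic vector, the Wasserstein distance $W_2$ to the standard normal law is at most the root mean square Frobenius distance between its Stein kernel and $I$ (Ledoux, Nourdin & Peccati (2015)). We can therefore arrange that $|\tilde\theta-Y|=O_p(1/J)$. By (A6), $|\theta(\hat p)-\Pi Y|=O_p(J^{-1/2})$.

At the design points, the constrained fit differs from $g$ by at most $O(1/J)+O_p(J/\sqrt n)=O_p(1/J)$. A univariate law $F$ with a finite fifth moment has $EW_2^2(F_n,F)=O(n^{-1/2})$, where $F_n$ is the empirical law (Fournier & Guillin (2015)). So the law of the centred residuals is within $O_p(1/J)$ of the error law in $W_2$. Its standard deviation is $\sigma+O_p(1/J)$ and its fourth moment is $O_p(1)$. The calculation for $\hat\Omega$ then gives $\|\hat\Omega^*-\Omega\|=O_p(1/J)$ for a resample.

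Given the data, couple each resampled error $\varepsilon_i^*$ optimally and independently with a fresh error $\varepsilon_i^\circ$. Then $|\sum_i(\varepsilon_i^*-\varepsilon_i^\circ)\psi_i|=O_p(J^{-1/2})$. Couple $\sum_i\varepsilon_i^\circ\psi_i$ with $Z^*$ as above, independently of the data.

Each of the two distance statistics, and the integrand of $\Lambda$, is an inner product of two vectors of length $O_p(\sqrt J)$. By (A6) and the Lipschitz property, these vectors are within $O_p(J^{-1/2})$ of their Gaussian counterparts. For $\Lambda$ these bounds hold in conditional mean square. The metrics differ by $O_p(1/J)$, so each total error is $O_p(1)$.

Finally, $\omega$ is the norm of the Hermite coefficients of degrees zero and one of $\xi^*\mapsto\sigma\Omega^{-1}u(Y+\sigma\xi^*)$; see the proof of Theorem 2.4. Bessel's inequality bounds its error by $O_p(J^{-1/2})$. □

*Proof of Theorem 2.1.* Put $\epsilon=\{(1+b)/s\}^{1/3}$. We may assume $\epsilon\le1/26$. Let $G_y(t)=P\{T(y+Z)\le t\}$. Since $T$ is convex and marginals of log-concave functions are log-concave (Prékopa (1973)), $G_y(t)$ is log-concave in $(y,t)$. For $t>0$ it is positive, continuous in $t$ and smooth in $y$. Choose $t$ with $G_\mu(t)=1-\alpha-\epsilon>3/4$. Then $G_\mu(t-s)\ge1/4$.

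By the Poincaré inequality, both $E\langle u(Y),v\rangle^2$ and $E\langle\Pi Y-\mu,v\rangle^2$ are at most $(1+b)|v|^2$. If $|v|=\sqrt s/2$, then (A2) and Chebyshev's inequality give
$$G_{\mu+v}(t)\ge G_\mu(t-s)-P\{2\langle u(Y),v\rangle>3s/4\}\ge\tfrac14-\tfrac{16}{9}\epsilon^3\ge\tfrac18 .$$
Let $a$ be the gradient of the concave function $y\mapsto\log G_y(t)$ at $\mu$. Taking $v$ opposite to $a$ shows that $|a|\le2\log8/\sqrt s\le5/\sqrt s$. Concavity now gives
$$G_{\Pi Y}(t)\le G_\mu(t)\exp\langle a,\Pi Y-\mu\rangle,\qquad E\langle a,\Pi Y-\mu\rangle^2\le25(1+b)/s.\tag{A7}$$
If $T(Y)\le t$ and $\langle a,\Pi Y-\mu\rangle<\epsilon$, then $\hat P>1-(1-\alpha-\epsilon)e^\epsilon\ge\alpha$. These two conditions fail with probabilities at most $\alpha+\epsilon$ and $25\epsilon$. □

*Proof of Theorem 2.2.* Take $\mu=0$. Part (i) follows from Lemma A.2, since $3\sqrt2-4>1/5$. For part (ii) it suffices to consider subsequences along which $b/\tau$ tends to infinity or stays bounded.

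If $b/\tau\to\infty$, then $\Delta\ge b/6$ eventually. By Lemma A.2,
$$T(Z)-T(\Pi Z+Z^*)=\Delta+O_p(\tau+\sqrt b).\tag{A8}$$
This is positive with probability tending to one. Hence $E\hat P\to0$ and $\mathcal R\to1$, in agreement with the stated formula.

If $b/\tau$ is bounded, then $b+\gamma=O(\tau)$. The function $T(Z)-\langle(I-A)Z,Z\rangle$ has gradient $-2\{m+Q(Z)\}$, so its variance is at most $4(b+q)=o(\tau^2)$. The quadratic form is a sum of independent $\chi_1^2$ variables with weights in $[0,1]$, and its variance is asymptotic to $\tau^2\to\infty$. By Lyapunov's theorem, $X_n=\{T(Z)-E\,T(Z)\}/\tau\Rightarrow N(0,1)$. Lemma A.2 gives $T(\Pi Z+Z^*)=T(Z^*)-\Delta+o_p(\tau)$. Therefore
$$\hat P=1-\Phi(X_n+\Delta/\tau)+o_p(1),$$
and the formula follows. The two equivalences follow from the formula and part (i). □

*Proof of Corollary 2.1.* Take $\mu=0$. In white noise, a Hermite term $f$ of degree $k$ satisfies $E|\nabla f|^2=kEf^2$. Since $\nabla T=2u$,
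$$\tau^2=4b+2\operatorname{tr}\{(I-A)^2\}+\sum_{k\ge2}\frac{4q_k}{k+1}.$$
For any closed convex cone, this identity, (A3) and Lemma A.1 give
$$\tau^2-2E\,T=2b-2\sum_{k\ge2}\frac{k-1}{k+1}q_k\in\Big[\frac{4b}3,\,2b\Big],\qquad \max(4b,\,2E\,T)\le\tau^2\le4E\,T.\tag{A9}$$
For a polyhedral cone, $T(Z)$ given $V$ is $\chi^2_V$ (see McCoy & Tropp (2014)). Thus $E\,T=EV$ and $\tau^2=2EV+\operatorname{Var}V$. So $b/\tau$ and $\operatorname{Var}(V)/\sqrt{EV}$ agree up to absolute factors, and Theorem 2.2 applies with $\gamma=0$. □

*Proof of Theorem 2.3.* Lemma A.3 gives the bounds on $\Delta_S$. It also gives (A8) with $S\Pi Z$ and $\Delta_S$ in place of $\Pi Z$ and $\Delta$. The error there is $O_p(\tau)$ by (A9), so $\mathcal R_S\to1$ whenever $\Delta_S/\tau\to\infty$. When $b/\tau$ is bounded, the proof of Theorem 2.2 applies with Lemma A.3 in place of Lemma A.2, and gives $\mathcal R_S=\Phi(\Delta_S/\tau-z_\alpha)+o(1)$. All the claims follow. □

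*Proof of Theorem 2.4.* In orthonormal coordinates, write $Z=\Sigma^{1/2}\xi$ and $Z^*=\Sigma^{1/2}\xi^*$. Apply Lemma A.4 to $w_0(\xi)=\Sigma^{1/2}u(\mu+\Sigma^{1/2}\xi)$. The two terms that define $\omega^2$ in Section 2.3 are $|w|^2$ and $\operatorname{tr}(H^2)=\|H\|_F^2$, so the two definitions agree. Moreover $\delta=E^*\langle u^*,Z-Z^*\rangle$. Hence
$$\Lambda=\delta+\langle E^*u^*,u(\mu)\rangle-\Gamma,\qquad \Gamma=E^*\langle u^*,\Pi(Y+Z^*)-\Pi\mu\rangle .$$
By (A1), $\Gamma\ge0$, and by (2), $E\Gamma=\gamma$.

(i) If $\mu\in K$ then $\Lambda\le\delta$. Consider any sequence of null models. Along a subsequence with $\bar\omega\to\infty$, Lemma A.4 gives $P(\delta>z_\alpha\omega)\to\alpha$. Along a subsequence with $\bar\omega$ bounded, $\delta=O_p(1)$ while the threshold in (3) diverges. Since the sequence was arbitrary, the bound is uniform.

(ii) Here $\Lambda=\delta+o_p(\bar\omega)$ and the threshold is $z_\alpha\bar\omega\{1+o_p(1)\}$, so Lemma A.4 applies. Suppose that $K-\mu$ is a cone, and take $\mu=0$. Then $E^*u^*$ is obtained from $u(Z)$ by multiplying the term of degree $k$ by $\lambda^{1-k}$. Since $q\le b$, (A3) gives
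$$E|E^*u^*|^2\ge2b+E|(I-A)Z|^2\ge E\,T(Z),$$
which yields the bound on $\bar\omega^2$.

(iii) Put $d=|u(\mu)|$ and $x=\Pi(Y+Z^*)-\Pi\mu$. Then $u^*=u(\mu)+Z+Z^*-x$, and $\langle u(\mu),x\rangle\le0$ by (A1). It follows that
$$\langle E^*u^*,u(\mu)\rangle\ge d^2+\langle Z,u(\mu)\rangle,\qquad \langle u^*,x\rangle\le|Z+Z^*|^2/4 .$$
The second inequality gives $\gamma\le\operatorname{tr}\Sigma/2$. Bessel's inequality gives $\bar\omega^2\le E|u^*|^2\le d^2+2\operatorname{tr}\Sigma$. So $\Lambda\ge d^2-O_p(d+\gamma+\sqrt{\operatorname{tr}\Sigma})$, while the threshold is $O_p(d+\sqrt{\operatorname{tr}\Sigma+a_n})$. Since $d^2=T(\mu)$, the claim follows. □

*Proof of Theorem 3.1.* The proofs of Theorem 2.2(ii) and Theorem 2.4(i) and (ii) compare statistics on diverging scales. They are unaffected by the $O_p(1)$ errors of Lemma A.5. This proves (ii) and (iii).

For (i), fix $\epsilon\in(0,1/26]$ and choose $t$ with $G_\mu(t)=1-\alpha-\epsilon$. The argument for (A7) gives $G_{\Pi Y}(t)\le1-\alpha-\epsilon+o_p(1)$. Since $s\to\infty$, Lemma A.5 shows that the residual bootstrap $P$ value is at least $\alpha+\epsilon-o_p(1)$ on the event $T(Y)\le t-\epsilon s$. Log-concavity and $G_\mu(t-s)\ge1/4$ give
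$$G_\mu(t-\epsilon s)\ge G_\mu(t)^{1-\epsilon}\,4^{-\epsilon}.$$
The right side tends to $1-\alpha$ as $\epsilon\downarrow0$. □

*Proof of Corollary 3.1.* Assumption 3.1 holds, and $K-\theta=K$ is a cone. The constant vector is an eigenvector of $\Omega$, and $\Omega$ is scalar on its orthogonal complement. Since $K$ is invariant under adding constants, $\Pi$ is the Euclidean projection. Up to a common factor bounded above and away from zero, we may therefore compute $b$ and $\tau$ in standard white noise.

The cone $K$ is a product of $M^{r-k}$ copies of the monotone cone on $\{1,\dots,M\}^k$. Let $\Pi_0$ project onto the subcone whose elements have mean zero on each factor. Then $\Pi-\Pi_0$ is linear, so $\Pi_0Z=m+A_0Z+Q(Z)$ for some symmetric $A_0$. By Harris's inequality, two nondecreasing functions on a product of chains are nonnegatively correlated under the uniform law. Thus $\langle\Pi_0Z,\Pi_0(-Z)\rangle\ge0$. Taking expectations gives $\operatorname{tr}A_0^2\le b+q\le2b$, and hence
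$$b\le E|\Pi_0Z|^2\le4b .$$

Now $E|\Pi_0Z|^2=M^{r-k}(d_k-1)$, where $d_k$ is the mean squared length of the projection of white noise on one factor. The following bounds are given in Han, Wang, Chatterjee & Samworth (2019):
$$d_1\asymp\log M,\qquad c\log^2M\le d_2\le C\log^8M,\qquad cM^{k-2}\le d_k\le CM^{k-2}\log^8M\quad(k\ge3).$$
In particular $E\,T\sim J$, so $\tau\asymp M^{r/2}$ by (A9). For $k=1$ we obtain $b/\tau\asymp M^{r/2-1}\log M$. For $k\ge2$, $b/\tau$ lies between $cM^{r/2-2}$ and $CM^{r/2-2}\log^8M$, and the lower bound gains a factor $\log^2M$ when $k=2$. Table 1 follows from Theorem 3.1(ii). Finally $\gamma=0$ and $\bar\omega^2\ge cJ$, so Theorem 3.1(iii) applies. □

*Proof of Theorem 3.2.* By scale invariance take $\sigma=1$, so that the response vector is a standard normal $Z\in\mathbb R^n$. Put $N=h^{-r}$, let $S$ be the smoothing matrix, and let
$$K=\{y:Sy\ge0\},\qquad\mathcal C=\{S'\ell:\ell\ge0\}.$$
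Then $SK\subset K$ and $-u(y)\in\mathcal C$.

The rows of $S$ sum to one. Its entries lie in $[0,CN/n]$ and vanish when $\|X_i-X_j\|_\infty>h$. Hence its column sums and its norm are bounded. Partition the cube into $\asymp N$ cells whose side is a small multiple of $h$, each holding $\asymp n/N$ design points. Then $S_{ij}\ge cN/n$ when $X_i$ and $X_j$ share a cell. Adding a constant to $y$ shows that
$$\sqrt{T(y)}\le\sqrt n\,\|Sy\|_\infty.\tag{A10}$$

*The Gaussian statistics.* The coordinates of $SZ$ have variance $\asymp N/n$. By (A10) and (A9), $E\,T$, $b$ and $\tau^2$ are all $O(N\log n)$. Since $-u(Z)\ge0$, we have $m\ge0$ and $S\Pi Z\ge\max(SZ,0)$ coordinatewise. So each coordinate of $Sm$ is at least $c\sqrt{N/n}$, and $\sum_jm_j\ge c\sqrt{nN}$. Keeping only pairs of points in the same cell,
$$\beta\ge\frac{cN}{n}\sum_{\text{cells}}\Big(\sum_{j\in\text{cell}}m_j\Big)^2\ge\frac cn\Big(\sum_jm_j\Big)^2\ge cN .$$
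By Lemma A.3, with probability tending to one,
$$T(Z)-T(S\Pi Z+Z^*)\ge cN/\log n.\tag{A11}$$

*The weights.* For a response vector $y$, put $\Omega_y=\operatorname{diag}(y_i^2)-yy'/n$. Quadratic programming duality gives
$$n^2D(\hat p)=\sup_{v\in\mathcal C}(-2v'y-v'\Omega_yv),\qquad T(y)=\max_{v\in\mathcal C}(-2v'y-|v|^2).$$
If $\hat v$ attains the first supremum, the constrained fit is $S(y+\Omega_y\hat v)$. The second maximum is attained at $-u(y)$.

Call $y$ *$\epsilon$-regular* if $\|Sy\|_\infty^2\le\epsilon$ and every entry of $S\{\operatorname{diag}(y_i^2)-I\}S'$ is at most $\epsilon N/n$ in absolute value. These entries vanish for points more than $2h$ apart. For $v=S'\ell\in\mathcal C$ we have
$$|v|^2\ge\frac{cN}n\sum_{\text{cells}}\Big(\sum_{j\in\text{cell}}\ell_j\Big)^2,\qquad|v'y|\le\sqrt n\,\|Sy\|_\infty|v| .$$
Each cell has boundedly many cells within distance $2h$. Hence an $\epsilon$-regular $y$ satisfies, for all $v\in\mathcal C$,
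$$|v'(\Omega_y-I)v|\le C\epsilon|v|^2,\qquad |S(\Omega_y-I)v|\le C\epsilon|v| .$$
For small $\epsilon$ the first supremum is then attained, and it equals $\{1+O(\epsilon)\}T(y)$ by homogeneity. Strong concavity of the second objective gives $|\hat v+u(y)|^2\le C\epsilon T(y)$. Therefore
$$n^2D(\hat p)=\{1+O(\epsilon)\}T(y),\qquad|S(y+\Omega_y\hat v)-S\Pi y|^2\le C\epsilon T(y).\tag{A12}$$

*The resamples.* Let $\epsilon_n$ denote a negative power of $n$ that may change between occurrences. The entries in the definition of regularity are sums of $O(n/N)$ independent terms with coefficients $O(N^2/n^2)$. Rosenthal's inequality of high order and a union bound show that $Z$ is $\epsilon_n$-regular with probability tending to one.

The rows of $S$ have length $O(\sqrt{N/n})$, so the constrained fit $\hat g$ satisfies
$$\|\hat g\|_\infty\le\|SZ\|_\infty+C\sqrt{N/n}\,\|Z\|_\infty\,n\sqrt{D(\hat p)}=O_p(N\log n/\sqrt n)=O_p(\epsilon_n).$$
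The centred residuals are thus bounded by $O_p(\sqrt{\log n})$, and their empirical law is within $O_p(\epsilon_n)$ of $N(0,1)$ in $W_2$.

Given the data, couple each resampled error $\varepsilon_i^*$ optimally and independently with a standard normal $Z_i^*$. Apply Rosenthal's inequality conditionally. It shows that $y^*=\hat g+\varepsilon^*$ is $\epsilon_n$-regular with probability tending to one, and that $\|S(\varepsilon^*-Z^*)\|_\infty=O_p(\epsilon_n\sqrt{N/n})$. Distance to a convex cone is subadditive, so (A10) and (A12) give
$$\Big|\sqrt{T(y^*)}-\sqrt{T(S\Pi Z+Z^*)}\Big|=O_p(\epsilon_n\sqrt N).$$
Since $T(S\Pi Z+Z^*)\le T(Z^*)=O_p(N\log n)$, another application of (A12) yields
$$n^2D(\hat p)=T(Z)+O_p(\epsilon_nN),\qquad n^2D(\hat p^*)=T(S\Pi Z+Z^*)+O_p(\epsilon_nN).$$
These errors are negligible in (A11). Hence $P\{D(\hat p^*)\ge D(\hat p)\}\to0$, and the $P$ value tends to zero in probability. □
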